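# Finite-Sample Estimation and Inference on Average Treatment Effects When the Error Distribution Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average treatment effects under unconfoundedness, with covariates and treatments held fixed and a Lipschitz regression function. Armstrong and Kolesár (2021) found estimators and confidence intervals (CIs) that are optimal in finite samples if the errors are normal and their variance is known. We remove both assumptions. One estimator, which uses no information about the variance, is within a factor $\sqrt{10}$ of the Gaussian minimax root mean squared error at every noise level. One CI has at least nominal coverage under arbitrary independent symmetric errors. For every design and noise level, its worst-case expected length is the shortest possible, up to a factor that depends only on the confidence level. This optimal length is the known-variance length plus an explicit term determined by distances between units with the same treatment. We also treat asymmetric errors. Finally, under conditions that previously gave only asymptotic coverage, a further CI combines finite-sample coverage with the first-order length of the infeasible CI that uses the true heteroskedastic variance function.

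## 1 Introduction

When treated and control units cannot be matched exactly, estimators of average treatment effects are generally biased. Under limited overlap, they may also rest on a handful of observations. Armstrong and Kolesár (2021, henceforth AK) address this by conditioning on the design and bounding the smoothness of the regression function. Building on Donoho (1994), they derive the linear estimator and the bias-aware CI that are optimal in the sample at hand.

This finite-sample theory requires normal errors with a known variance function. Without these assumptions, AK establish coverage only in the limit, and only if every unit has a growing number of close neighbors. Their coverage theorem also holds the smoothing parameter and the preliminary variance function fixed, and they leave estimated variance functions as an open problem. The feasible CI therefore has no guarantee in sparse designs, and it need not be efficient in dense ones.

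We develop a finite-sample theory that needs neither normality nor knowledge of the variance. For estimation, little is lost. Projecting successively onto the bias bands of a sequence of linear estimators gives an estimator that is near minimax at all noise levels at once. This holds for general convex, centrosymmetric smoothness classes.

For inference there is a cost, and our main result determines its order for every design. We require coverage under all independent symmetric errors, with arbitrary heteroskedasticity and no moment conditions. Up to constants, the shortest attainable length is then the length of AK's CI plus a term that measures how much noise can be mistaken for variation in a Lipschitz function. A single CI attains this length at all noise levels. The constants do not depend on the sample size, the covariate dimension, the overlap, or the Lipschitz constant. The upper bound extends to asymmetric errors, with a larger number of neighbors in one term.

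In dense designs the cost disappears to first order. Under the assumptions of AK's asymptotic coverage theorem, we construct a CI with data-driven weights that covers in finite samples and is asymptotically no longer than their optimal CI for the true variance function. We have not optimized the constants in our CIs, and they are large. The results describe what is attainable rather than giving a finished applied method.

Related work on minimax weights includes Kallus (2020), as well as Hirshberg and Wager (2021) and Kong (2025), who prove $\sqrt n$-efficiency under Donsker-type conditions. Burt et al. (2025) and Ma et al. (2025) give bias-aware CIs under Lipschitz smoothness, again with finite-sample guarantees only for normal errors of known variance. Finite-sample coverage with unknown variances is available for linear regression with symmetric errors (Hartigan, 1970), for treatment effects with discrete covariates and normal errors (Rothe, 2017), and for means and regression coefficients under moment bounds (Derumigny et al., 2025). To our knowledge, the optimal length in the present problem has not been characterized.

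Several of our tools have precedents. The estimator is a counterpart of Lepski's (1990) method, with known biases and unknown variances. Conditioning on absolute errors follows Efron (1969), and our standard errors are of the nearest-neighbor type of Abadie and Imbens (2006). Like Derumigny et al. (2025), we use the Berry–Esseen inequality for finite-sample coverage. The lower bounds use the expected-length argument of Pratt (1961) and Low (1997), and the observation that a rough mean can imitate noise (Wang et al., 2008). Holding out a small subsample and estimating efficient weights from neighbors go back to Bickel (1982) and Robinson (1987).

Section 2 contains the model and the finite-sample bounds. Section 3 constructs the CI with estimated variances, and Section 4 studies it in large samples. Section 5 works through an example. Proofs are in the appendices.

## 2 Setup and finite-sample results

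### 2.1 Setup

We condition on covariates $x_i\in\mathbb R^p$ and treatments $d_i\in\{0,1\}$, and observe
$$Y_i=f(x_i,d_i)+u_i,\qquad i=1,\dots,n,$$
with independent errors $u_i$. The units with a given treatment form an *arm*, and both arms are nonempty. The parameter of interest is
$$Lf=\sum_i w_i\,[f(x_i,1)-f(x_i,0)],$$
where the known weights $w_i\ge0$ sum to one. Under unconfoundedness, $w_i=1/n$ gives the conditional average treatment effect, and $w_i\propto d_i$ gives the effect on the treated. Except in Section 2.3, $f$ is known to lie in
$$\mathcal F=\mathcal F_{\rm Lip}(C)=\{f:\ |f(x,d)-f(\tilde x,d)|\le C\|x-\tilde x\|_{\mathcal X},\ d=0,1\}.$$

Write $\mathbf f=(f(x_i,d_i))_{i\le n}$ and $\rho_{ij}=C\|x_i-x_j\|_{\mathcal X}$. Distances between units always refer to $\rho_{ij}$. Let $r_i(J)$ be the distance from $i$ to the $J$th nearest other unit in its arm, and let $\rho$ be the vector with entries $\rho_i=r_i(1)$. Products and ratios of vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

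For an integer $t\ge1$, put $q=2+1/t$. Let $\mathcal U_t$ be the set of all mixtures of mean-zero laws that satisfy
$$(E|u|^q)^{1/q}\le t\,(Eu^2)^{1/2}<\infty .$$
These classes increase with $t$ and leave the scale unrestricted. For $t=1$ the inequality forces $|u|$ to be constant, so $\mathcal U_1$ is the class of all laws symmetric about zero. Any mean-zero law with a finite moment of order above two lies in some $\mathcal U_t$.

Fix $\alpha\in(0,1/2)$. A possibly randomized confidence set $\mathcal C$ is *valid over $\mathcal U_t$* if $P(Lf\in\mathcal C)\ge1-\alpha$ for all $f\in\mathcal F$ and all independent errors with laws in $\mathcal U_t$. The laws may differ across units. Some restriction beyond a zero mean is needed for useful inference (Bahadur and Savage, 1956). We write $|\mathcal C|$ for Lebesgue measure, and $P_{f,\sigma}$ and $E_{f,\sigma}$ for probability and expectation under $N(0,\sigma^2)$ errors.

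### 2.2 Linear estimators and the known-variance benchmark

The linear estimator $\hat L_k=k'Y$ has worst-case bias
$$B(k)=\sup_{f\in\mathcal F}|k'\mathbf f-Lf|.$$
One example matches each unit $j$ to a closest unit $\iota(j)$ in the other arm, with ties broken arbitrarily. Its weights are
$$m_i=(2d_i-1)\Big(w_i+\sum_{j:\,\iota(j)=i}w_j\Big).$$

Let $\chi_\alpha(B,S)$ be the $1-\alpha$ quantile of $|B+SZ|$, where $Z\sim N(0,1)$. With normal errors and known standard deviations $\boldsymbol\sigma=(\sigma_i)$, AK's optimal fixed-length CI has half-length
$$\chi^*(\boldsymbol\sigma)=\inf_k\chi_\alpha\big(B(k),\|k\boldsymbol\sigma\|\big)$$
(their Theorems 2.2 and A.1). We write $\chi^*(\sigma)$ when every $\sigma_i$ equals $\sigma$. Since $B+z_{1-\alpha}S\le\chi_\alpha(B,S)\le B+z_{1-\alpha/2}S$, it agrees, up to factors depending only on $\alpha$, with
$$R(\sigma)=\inf_k\{B(k)+\sigma\|k\|\}.$$

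### 2.3 Near-optimal estimation without the variance

In this subsection, $\mathcal F$ is any convex, centrosymmetric class that contains the functions $(x,d)\mapsto\kappa d$, $\kappa\in\mathbb R$, and for which some $k$ has $B(k)<\infty$.

For each integer $j$, let $k^j$ minimize $B(k)$ subject to $\|k\|^2\le2^{1-j}$, and put $b_j=B(k^j)$. Finite bias requires $\sum_id_ik_i=1$, so there is a largest $N$ with $b_N<\infty$, and $N\le1+\log_2n$. Let $P_j$ project the real line onto $[\hat L_{k^j}-b_j,\ \hat L_{k^j}+b_j]$. Our estimator $\hat L$ is any point of
$$\bigcap_{j\le N}P_N\circ P_{N-1}\circ\cdots\circ P_j(\mathbb R),$$
an intersection of nested nonempty compact intervals.

Under Lipschitz smoothness, Lemma A.2 lets us take $k^j=m$ for $j\le0$, and hence $\hat L=P_N\circ\cdots\circ P_1(\hat L_m)$. One starts from the matching estimate and moves it only when it differs from a smoother estimate by more than the latter's bias bound.

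**Theorem 2.1.** *For every $\sigma>0$, every $f\in\mathcal F$, and all uncorrelated mean-zero errors with variances at most $\sigma^2$,*
$$\big(E(\hat L-Lf)^2\big)^{1/2}\le2R(\sigma)\le\sqrt{10}\ \inf_{\tilde L}\sup_{g\in\mathcal F}\big(E_{g,\sigma}(\tilde L-Lg)^2\big)^{1/2},$$
*where the infimum is over all estimators, including those that use $\sigma$.*

**Remark 2.1 (The benchmark).** In finite samples, the common bound $\sigma$ cannot be replaced by the vector $\boldsymbol\sigma$. Take three units with equal covariates, $d=(1,1,0)$, and normal errors. The estimator $Y_1-Y_3$ has zero risk if $\boldsymbol\sigma=(0,1,0)$, and $Y_2-Y_3$ has zero risk if $\boldsymbol\sigma=(1,0,0)$. An estimator with zero risk in both cases would equal both almost everywhere. We return to the heteroskedastic benchmark in Section 4.

### 2.4 Optimal CIs under Lipschitz smoothness

Suppose that $\alpha$ is not a power of $1/2$, and define the integer $J$ by $2^{-J}<\alpha<2^{1-J}$. For a 95% CI, $J=5$. The cost of not knowing the error distribution turns out to be
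$$\Pi_J=\Big(\sum_im_i^2\rho_i^2\Big)^{1/2}+\max_i|m_i|\,r_i(J).$$

To construct the CI, choose the $k^j$ from the set
$$\mathcal K=\Big\{k:\ (2d_i-1)k_i\ge0\text{ for all }i,\ \ \sum_{i:d_i=d}k_i=2d-1\text{ for }d=0,1\Big\},$$
with $k^0=m$, as Lemma A.2 permits. Let $\mathcal N_i$ consist of the $J$ nearest other units in the arm of $i$, and put
$$v_i=\max_{l\in\mathcal N_i}\big(|Y_i-Y_l|-\rho_{il}\big)_+,\qquad \hat V_j=\sum_{l=j}^N\|k^lv\|^2 .$$
Thus $v_i$ is the part of the disagreement between neighbors that $f$ cannot explain. Summing over $l\ge j$ makes $\hat V_j$ monotone, which lets us select $j$ from the data without a multiplicity correction. With $M=2^{J+3}$, define
$$\hat h=\min_{0\le j\le N}\max\big\{b_j,\,(4M\hat V_j)^{1/2}\big\},\qquad \hat\jmath=\max\{j\le N:b_j\le\hat h\},$$
and
$$\mathcal C^*=\big\{\hat L_{k^{\hat\jmath}}\pm A_\alpha(\hat h+\Pi_J)\big\},\qquad A_\alpha=4MJ+17+4(\alpha-2^{-J})^{-1/2}.$$

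The following is our main result.

**Theorem 2.2.** *There are constants $0<c<A<\infty$, depending only on $\alpha$, such that the following hold for every design with more than $J$ units in each arm.*

*(i) $\mathcal C^*$ is valid over $\mathcal U_1$.*

*(ii) For every $\sigma>0$, every $f\in\mathcal F$, and all independent mean-zero errors with variances at most $\sigma^2$,*
$$E|\mathcal C^*|\le A\,\big(\chi^*(\sigma)+\Pi_J\big).$$

*(iii) For every $\sigma>0$, every confidence set $\mathcal C$ that is valid over $\mathcal U_1$ satisfies*
$$\sup_{f\in\mathcal F}E_{f,\sigma}|\mathcal C|\ge c\,\big(\chi^*(\sigma)+\Pi_J\big).$$

The competitor in (iii) may be tailored to normal errors with variance $\sigma^2$, whereas $\mathcal C^*$ is the same for all $\sigma$.

The two terms of $\Pi_J$ have different origins. The first arises because errors smaller than $\rho_i/2$ can be absorbed into a Lipschitz function. The second arises because $J$ symmetric errors can share a sign with probability $2^{1-J}>\alpha$. Agreement within a cluster of $J$ units therefore cannot certify that their common level is signal.

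If $\max_ir_i(J)\le\sigma$, Lemma A.2 gives $\Pi_J\le\max\{6,J+1\}R(\sigma)$, so robustness costs only a constant factor. Section 5 shows that in general $\Pi_J/\chi^*(\sigma)$ is unbounded.

### 2.5 Asymmetric errors

For asymmetric errors we use a finite-sample correction to the usual bias-aware CI. Let $\mathcal S$ be a set of units. Give each $i\in\mathcal S$ a fixed set $\mathcal N_i\subset\mathcal S\setminus\{i\}$ of $J$ units from its arm, where $J$ is now a tuning constant. Let $\hat u_i=Y_i-\psi_i$, where $\psi_i$ is any function of the outcomes in $\mathcal N_i$ and the outcomes outside $\mathcal S$. Given weights $k$, define
$$\mathrm{se}_{\mathcal S}^2=\sum_{i\in\mathcal S}k_i^2\hat u_i^2,\qquad W_{\mathcal S}=\max_{i\in\mathcal S}\max_{l\in\mathcal N_i}|k_i|\big(|Y_i-Y_l|+\rho_{il}\big).$$

**Lemma 2.1.** *Fix $t$ and $a,\beta\in(0,1/2)$. There is an integer $J_0=J_0(t,\beta)$, and for each $J\ge J_0$ a constant $A=A(t,a,\beta,J)$, such that*
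$$P\Big(\Big|b+\sum_{i\in\mathcal S}k_iu_i\Big|>\chi_a\big(B,(1+\beta)\,\mathrm{se}_{\mathcal S}\big)+AW_{\mathcal S}\Big)\le a+\beta$$
*whenever $f\in\mathcal F$, the error laws lie in $\mathcal U_t$, and $|b|\le B$. Here $k$, $b$ and $B$ may depend on the outcomes outside $\mathcal S$.*

**Theorem 2.3.** *For each $t$ there are $J'$ and $A$, depending only on $t$ and $\alpha$, with the following property. For every design with more than $J'$ units in each arm, there is a CI $\mathcal C$ that is valid over $\mathcal U_t$ and satisfies*
$$\sup_{f\in\mathcal F}E_{f,\sigma}|\mathcal C|\le A\,\big(\chi^*(\sigma)+\Pi_{J'}\big)\qquad\text{for all }\sigma>0.$$

Since $\mathcal U_1\subset\mathcal U_t$, the lower bound of Theorem 2.2 still applies. Up to constants, the two bounds differ only in the number of neighbors in the second term of $\Pi_J$. We do not determine the exact number for $t>1$.

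## 3 Implementation with estimated variances

We now let the weights adapt to heteroskedasticity. Fix $t$ and put $\beta=\alpha/(6t)$. Choose $J\ge t^3/\beta^2$ and $A$ so that Lemma 2.1 holds for both $a=\beta$ and $a=\alpha-3\beta$. Choose an integer $G\ge(J+1)^2$. If an arm has at most $G$ units, report the real line. Otherwise, proceed as follows.

1. Partition each arm into blocks with at least $G$ units and diameter at most $\Delta=4\max_ir_i(G)$. To do so, take a maximal set of units in the arm with pairwise distances above $\Delta/2$, and assign each unit to the closest of them.
2. Draw $\lfloor\sqrt G\rfloor$ units at random, without replacement, from each block. Call the drawn units $\mathcal S_1$ and the rest $\mathcal S_2$. Let $\hat\sigma_i^2$ be the empirical variance of the drawn outcomes in the block of $i$, truncated to $[1/t,t]$.
3. Let $k^\circ$ minimize $\chi_\alpha(B(k),\|k\|)$ over $\mathcal K$. Let $\hat k$ minimize $\chi_\alpha(B(k),\|k\hat\sigma\|)$ over those $k\in\mathcal K$ that agree with $k^\circ$ on $\mathcal S_1$.
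4. Let $\mathcal N_i$ consist of the $J$ nearest other units in the same block and subsample as $i$, and put $\hat u_i=Y_i-J^{-1}\sum_{l\in\mathcal N_i}Y_l$. Using the weights $\hat k$, report the CI centered at $\hat L_{\hat k}$ with half-length
$$\chi_{\alpha-3\beta}\big(B(\hat k),(1+\beta)\mathrm{se}_{\mathcal S_2}\big)+\chi_\beta\big(0,(1+\beta)\mathrm{se}_{\mathcal S_1}\big)+A\,(W_{\mathcal S_1}+W_{\mathcal S_2}).\tag{1}$$

**Theorem 3.1.** *For every design, this CI is valid over $\mathcal U_t$.*

**Remark 3.1 (Weights on the drawn units).** Ordinary sample splitting would give $\mathcal S_1$ zero weight. But $Lf$ involves the regression function at those units, so discarding them can create a bias much larger than $\chi^*(\boldsymbol\sigma)$. Step 3 freezes their weights instead. A transport argument in Appendix B shows that this costs nothing to first order.

## 4 Asymptotic results

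Consider a sequence of designs with $\mathcal F=\mathcal F_{\rm Lip}(C_n)$, where $C_n$ is bounded away from zero and may diverge. The following are the conditions of AK's Theorem 4.2.

**Assumption 4.1.** (a) The errors have mean zero, and for some $K$, $1/K\le Eu_i^2\le K$ and $E|u_i|^{2+1/K}\le K$. The variances are $\sigma_i^2=\sigma^2(x_i,d_i)$, with $\sigma^2(\cdot,d)$ uniformly continuous. (b) For every $\eta>0$, $\min_i\#\{j:d_j=d_i,\ \rho_{ij}\le\eta\}\to\infty$.

**Theorem 4.1.** *Fix $t_0\ge1$. One can choose $t\ge t_0$ and $G$ in Section 3, as functions of $t_0$, $\alpha$, $C_n$ and the design alone, so that the resulting CI $\mathcal C_n$ has the following properties.*

*(i) It is valid over $\mathcal U_{t_0}$ for every $n$ and every design.*

*(ii) Under Assumption 4.1, its coverage is at least $1-\alpha$, uniformly over $\mathcal F$, for all large $n$. If $t_0\ge K$, this holds for all $n$.*

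*(iii) Under Assumption 4.1, for every $\varepsilon>0$,*
$$\sup_{f\in\mathcal F}P\big(|\mathcal C_n|>(1+\varepsilon)\cdot2\chi^*(\boldsymbol\sigma)\big)\to0 .$$

Under the same assumption, AK obtain limiting coverage for weights that do not depend on the outcomes. Part (ii) replaces the limit by a finite-sample inequality. Part (iii) shows that the infeasible length $2\chi^*(\boldsymbol\sigma)$ is attained with constant one, although neither $K$ nor the variance function is known. The theorem requires neither overlap nor the possibility of $\sqrt n$-inference.

## 5 Illustration: stratified designs

Let a scalar covariate take equally spaced values, with adjacent values at distance $\delta$ in the metric $\rho_{ij}$. Suppose that each value is shared by $s$ treated and $s$ control units, that $n\ge12$, and that $w_i=1/n$.

One-to-one matching gives $m_i=\pm2/n$. These weights have zero bias and the smallest norm in $\mathcal K$, so $\chi^*(\sigma)=2z_{1-\alpha/2}\sigma/\sqrt n$ for all $s$ and $\delta$. By Theorem 2.2, the optimal length of a 95% CI under unknown symmetric errors has the following order.

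| Units per arm in each stratum | Optimal length |
|---|---|
| $s=1$ | $(\sigma+\delta)/\sqrt n$ |
| $2\le s\le5$ | $\sigma/\sqrt n+\delta/n$ |
| $s\ge6$ | $\sigma/\sqrt n$ |

The known-variance length does not distinguish among these designs. Once the error distribution is unknown, six units per arm and stratum are necessary and sufficient for the order of the optimal length to be free of the Lipschitz constant.

## Appendix A Proofs of finite-sample results

### A.1 Preliminaries

All minimizers are chosen measurably. We use four standard facts.

- *Lipschitz extension.* The set $\Theta=\{\mathbf f:f\in\mathcal F_{\rm Lip}(C)\}$ consists of all $\theta$ with $|\theta_i-\theta_j|\le\rho_{ij}$ whenever $d_i=d_j$.
- *Kantorovich–Rubinstein duality.* Take two nonnegative measures of equal mass on the units. The largest difference between their integrals of a $C$-Lipschitz function equals the least cost of transporting one to the other at unit costs $\rho_{ij}$.
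- *Berry–Esseen inequality* (Petrov, 1975, Chapter V). Let $X_i$ be independent with mean zero and total variance $V>0$, and let $2<q\le3$. The distribution functions of $\sum X_i$ and $N(0,V)$ differ by at most $c_0\sum E|X_i|^q/V^{q/2}$, where $c_0$ is an absolute constant.
- *Inequality of von Bahr and Esseen (1965).* For independent mean-zero $X_i$ and $1\le s\le2$, $E|\sum X_i|^s\le2\sum E|X_i|^s$.

**Lemma A.1.** *For $B\ge0$ and $S>0$, $\chi_\alpha(B,S)$ is convex, differentiable and homogeneous of degree one. Its partial derivatives lie in $[0,1]$ and $[z_{1-\alpha},z_{1-\alpha/2}]$, respectively. For $a\in[\alpha/2,\alpha]$, $\chi_a\le(1+c_\alpha(\alpha-a))\chi_\alpha$, where $c_\alpha$ depends only on $\alpha$.*

*Proof.* Write $\chi_\alpha(B,S)=S\,\mathrm{cv}_\alpha(B/S)$. Implicit differentiation gives $\mathrm{cv}_\alpha'(b)=\tanh(b\,\mathrm{cv}_\alpha(b))$, which for $b\ge0$ is nondecreasing with values in $[0,1]$. So $\mathrm{cv}_\alpha$ and $\chi_\alpha$ are convex. The derivative in $S$ is $\mathrm{cv}_\alpha(b)-b\,\mathrm{cv}_\alpha'(b)$. It is at least $\mathrm{cv}_\alpha(b)-b\ge z_{1-\alpha}$, and by convexity at most $\mathrm{cv}_\alpha(0)=z_{1-\alpha/2}$.

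For the last claim, the density of $|b+Z|$ at $\mathrm{cv}_a(b)$ is at least $\phi(z_{1-\alpha/4})$, which bounds the derivative of $\mathrm{cv}_a(b)$ in $a$. Also $\mathrm{cv}_\alpha(b)\ge z_{1-\alpha/2}$. ∎

**Lemma A.2.** *Let $\mathcal F=\mathcal F_{\rm Lip}(C)$. In (c) and (d), suppose each arm has more than $J\ge1$ units, and write $r_i=r_i(J)$.*

*(a) If $B(k)<\infty$, some $\tilde k\in\mathcal K$ has $B(\tilde k)\le B(k)$ and $|\tilde k_i|\le|k_i|$ for all $i$.*

*(b) $B(m)\le B(k)$ for all $k$.*

*(c) If $|\theta_i|\le\rho_i/2$ for all $i$, then $\theta\in\Theta$.*

*(d) For $k,\tilde k\in\mathcal K$,*
$$\|k\rho\|\le\|\tilde k\rho\|+2B(k)+2B(\tilde k),\qquad \max_i|k_i|r_i\le J\max_i|\tilde k_i|r_i+B(k)+B(\tilde k).$$

*Proof.* (a) Let $\nu=\nu^+-\nu^-$ put mass $(2d-1)k_i$ on each unit $i$ of arm $d$. The bias $B(k)$ is the sum over the two arms of $\sup_g|\int g\,d\nu-\sum_iw_ig(x_i)|$, where $g$ is $C$-Lipschitz. Finiteness forces $\nu$ to have total mass one. The supremum is then the least cost of transporting $\nu^+$ to $w+\nu^-$. Replace $\nu$ by the part of $\nu^+$ that an optimal plan sends to $w$.

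(b) The Lipschitz condition gives $B(m)\le\sum_jw_j\rho_{j\iota(j)}$. The function $f(x,d)=(2d-1)C\min_{i:d_i=d}\|x-x_i\|_{\mathcal X}$ has $\mathbf f=0$, and $Lf$ equals this sum.

(c) For $i\ne j$ in one arm, $|\theta_i-\theta_j|\le(\rho_i+\rho_j)/2\le\rho_{ij}$.

(d) By the definition of $B$,
$$|(k-\tilde k)'\theta|\le B(k)+B(\tilde k)\qquad\text{for all }\theta\in\Theta.\tag{2}$$
Taking $\theta_i=\operatorname{sign}(k_i-\tilde k_i)\rho_i/2$ bounds $\sum_i|k_i-\tilde k_i|\rho_i$ and gives the first inequality. For the second, consider
$$g^i(x,d)=\mathbb I\{d=d_i\}\,\big(r_i-C\|x-x_i\|_{\mathcal X}\big)_+ .\tag{3}$$
The vector $\mathbf g^i$ has at most $J$ nonzero entries. Its $j$th entry is at most $r_j$, because $r_i\le r_j+\rho_{ij}$ within an arm. Hence $|\tilde k'\mathbf g^i|\le J\max_j|\tilde k_j|r_j$. The weights in an arm share a sign, so $|k_i|r_i\le|k'\mathbf g^i|$. Now apply (2). ∎

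### A.2 Proof of Theorem 2.1

Given $k$ with $B(k)<\infty$, choose $j$ with $2^{-j}<\|k\|^2\le2^{1-j}$. Then $j\le N$ and
$$b_j\le B(k),\qquad \sum_{l=j}^N\|k^l\|^2\le2^{2-j}\le4\|k\|^2.\tag{4}$$

Put $\xi_l=(k^l)'u$. The interval onto which $P_l$ projects has length $2b_l$ and contains $Lf+\xi_l$. So $P_l(z)$ lies between $z$ and $Lf+\xi_l$, and for all $z$,
$$|P_l(z)-Lf|\le2b_l+|\xi_l|,\qquad |P_l(z)-Lf|\le\max\{|z-Lf|,|\xi_l|\}.$$
Use the first inequality at $l=j$ and the second at each $l>j$. This gives $|\hat L-Lf|\le2b_j+\max_{l\ge j}|\xi_l|$. By (4), $E\max_{l\ge j}\xi_l^2\le4\sigma^2\|k\|^2$. Taking the infimum over $k$ proves the first bound.

Next, $R(\sigma)\le\sqrt2\inf_k(B(k)^2+\sigma^2\|k\|^2)^{1/2}$. By Donoho (1994), as stated in AK's Theorem A.2, this infimum is at most $\sqrt{5/4}$ times the minimax root mean squared error among all estimators. ∎

### A.3 Proof of Theorem 2.2

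Write $r_i=r_i(J)$ and $D=\max_i|m_i|r_i$, so that $\Pi_J=\|m\rho\|+D$.

**Part (i).** Represent $u_i=\epsilon_is_i$, where $s_i=|u_i|$ and the $\epsilon_i$ are independent fair signs. Condition on $(s_i)$, and split the units into
$$I_0=\{i:s_i\le4\rho_i\},\qquad I_1=\{i:4\rho_i<s_i\le4r_i\},\qquad I_2=\{i:s_i>4r_i\}.$$
For $0\le j\le N$, put
$$c_{ji}=s_i^2\sum_{l=j}^N(k^l_i)^2,\qquad V_j=\min_{H\subset I_1,\ \#H\le M}\ \sum_{i\in(I_1\cup I_2)\setminus H}c_{ji}.$$

*Step 1: for each fixed $j$, $P(4M\hat V_j<V_j)\le2^{-J}$.* We may assume $V_j>0$. If $l\in\mathcal N_i$ and $\epsilon_l\ne\epsilon_i$, then
$$v_i\ge|u_i-u_l|-2\rho_{il}\ge s_i-2\rho_{il}.$$

Suppose first that some $i\in I_2$ has $c_{ji}\ge V_j/M$. With probability $1-2^{-J}$, one of its neighbors has the opposite sign. Then $v_i\ge s_i/2$, so $\hat V_j\ge V_j/(4M)$.

Otherwise, put $c_i=\min\{c_{ji},V_j/M\}$ for $i\in I_1\cup I_2$, and let $T=\sum c_i$. All truncated indices lie in $I_1$. If there are at least $M$ of them, they contribute at least $V_j$ to $T$. If there are fewer, they form an admissible set $H$. In both cases $T\ge V_j$.

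Let $\ell(i)\in\mathcal N_i$ be a nearest neighbor of $i$, and put $Z_i=\mathbb I\{\epsilon_i\ne\epsilon_{\ell(i)}\}$. Two of these variables are uncorrelated unless they involve the same pair of units, and each pair occurs at most twice. So $\sum c_iZ_i$ has mean $T/2$ and variance at most $\frac12\sum c_i^2\le T^2/(2M)$. By Chebyshev's inequality, it is at least $T/4$ except with probability $8/M=2^{-J}$. For $i\in I_1\cup I_2$, $Z_i=1$ implies $v_i\ge s_i/2$. On this event, therefore, $\hat V_j\ge T/16\ge V_j/(4M)$.

*Step 2: selection.* Let $h=\min_j\max\{b_j,V_j^{1/2}\}$, attained at $j^*$. We claim that $P(\hat h\ge h)\ge1-2^{-J}$. This is immediate if $b_0\ge h$. Otherwise, let $j_1$ be the largest index with $b_{j_1}<h$, so that $V_{j_1}\ge h^2$. Apply Step 1 at $j_1$. Since $\hat V_j$ is nonincreasing, on the resulting event $4M\hat V_j\ge h^2$ for all $j\le j_1$. For $j>j_1$ we have $b_j\ge h$, and the claim follows. On the event $\hat h\ge h$ we also have $b_{j^*}\le\hat h$, and so $\hat\jmath\ge j^*$.

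*Step 3: the estimation error.* Let $H$ attain $V_{j^*}$, and put $I=(I_1\cup I_2)\setminus H$. Write $u_I$ for $u$ with the entries outside $I$ set to zero, and similarly for other sets.

By Lemma A.2(c), $u_{I_0}/8\in\Theta$, so (2) gives $|(k^l-m)'u_{I_0}|\le16b_l$. By Lemma A.2(d), $|(k^l)'u_H|\le4M(2b_l+JD)$. Hence, for all $l\ge j^*$,
$$|\hat L_{k^l}-Lf|\le(17+8M)b_l+4MJD+X,\qquad X=|m'u_{I_0}|+\max_{j\ge j^*}|(k^j)'u_I|.$$
We have $(EX^2)^{1/2}\le4\|m\rho\|+V_{j^*}^{1/2}\le4\|m\rho\|+h$. So, except with probability $\alpha-2^{-J}$,
$$X\le(\alpha-2^{-J})^{-1/2}\big(4\|m\rho\|+h\big).$$
Intersect this event with that of Step 2 and take $l=\hat\jmath$. Since $b_{\hat\jmath}\le\hat h$ and $J\ge2$, the error is at most $A_\alpha(\hat h+\Pi_J)$. The conditional coverage is thus at least $1-\alpha$.

**Part (ii).** Since $v_i\le\max_{l\in\mathcal N_i}|u_i-u_l|$, we have $Ev_i^2\le2J\sigma^2$. For $k\in\mathcal K$ we have $\|k\|^2\le2$, so the index $j$ in (4) is nonnegative. Therefore
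$$E\hat h\le b_j+(4M\,E\hat V_j)^{1/2}\le B(k)+(32MJ)^{1/2}\sigma\|k\|.$$
Minimize over $k$, using Lemma A.2(a).

**Part (iii).** Put $\Lambda=\sup_fE_{f,\sigma}|\mathcal C|$. We use the following observation twice. Fix independent symmetric errors $u$, and let $Q_f$ be the law of $\mathbf f+u$. Suppose that $Q_0$ is a mixture of the laws $P_{g,\sigma}$, $g\in\mathcal F$. Suppose also that $f\in\mathcal F$, and that $Q_{af}$ is within total variation distance $0.4$ of $Q_0$ for all $|a|\le1$. Then $Q_0(aLf\in\mathcal C)\ge0.6-\alpha\ge0.1$. Integrating over $a$ gives
$$\Lambda\ge E_{Q_0}|\mathcal C|\ge|Lf|/5.\tag{5}$$

*The term $R(\sigma)$.* Take $N(0,\sigma^2)$ errors. If $\|\mathbf f\|\le\sigma$, the total variation distance is at most $2\Phi(1/2)-1<0.4$. So $5\Lambda\ge\varphi(0)$, where
$$\varphi(y)=\sup\{Lf:f\in\mathcal F,\ \|\mathbf f-y\|\le\sigma\}.$$
This function is concave and finite near zero, so it has a supergradient $k$ at zero. Then $Lf\le\varphi(0)+k'(\mathbf f+y)$ for all $f\in\mathcal F$ and $\|y\|\le\sigma$. It follows that $B(k)+\sigma\|k\|\le\varphi(0)$. With Lemma A.2(b),
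$$B(m)\le R(\sigma)\le5\Lambda.\tag{6}$$

*The term $\|m\rho\|$.* Assume that it is positive. Let $u_i=\rho_i\eta_i/2+\sigma Z_i$, where the $Z_i$ are now standard normal, the $\eta_i$ have density $\cos^2(\pi z/2)$ on $[-1,1]$, and all are independent. By Lemma A.2(c), $Q_0$ is a mixture of the required kind. By the same lemma, some $f\in\mathcal F$ has
$$\mathbf f_i=\frac{m_i\rho_i^2}{8\|m\rho\|}.$$

The square root of the density of $\eta_i$ is absolutely continuous, and its derivative has squared $L^2$ norm $\pi^2/4$. A shift by $z$ therefore moves it by at most $\pi|z|/2$ in $L^2$. Squared Hellinger distance is subadditive over coordinates, and Hellinger distance bounds total variation. So the total variation distance between $Q_{af}$ and $Q_0$ is at most
$$\pi\Big(\sum_{i:\rho_i>0}\mathbf f_i^2/\rho_i^2\Big)^{1/2}=\pi/8<0.4 .$$
Since $Lf\ge m'\mathbf f-B(m)$, (5) gives $\|m\rho\|/8\le5\Lambda+B(m)$.

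*The term $D$.* Assume that it is positive, let $i$ attain it, and let $g=g^i$ be the function in (3). For $a,b\in[-1,1]$, take the regression function $\frac{a+b}2g$ and the errors $\frac{a-b}2\epsilon_j\mathbf g_j+\sigma Z_j$, with independent fair signs $\epsilon_j$.

With probability at least $2^{-J}$, all signs on the support of $\mathbf g$ are positive, and then $Y\sim P_{ag,\sigma}$. With the same probability they are all negative, and then $Y\sim P_{bg,\sigma}$. Put $\psi(a,b)=P_{ag,\sigma}(\frac{a+b}2Lg\in\mathcal C)$. Validity implies
$$\psi(a,b)+\psi(b,a)\ge2-2^J\alpha .$$
For each $a$, $|Lg|\int_{-1}^1\psi(a,b)\,db\le2\Lambda$. Integrating the display over $[-1,1]^2$ therefore gives
$$\Lambda\ge(1-2^{J-1}\alpha)|Lg|\ge(1-2^{J-1}\alpha)\big(D-B(m)\big).$$
The factor $1-2^{J-1}\alpha$ is positive. Combining the last two bounds with (6) proves (iii). ∎

### A.4 Proof of Lemma 2.1

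Condition on the outcomes outside $\mathcal S$ and on the mixture components. The errors in $\mathcal S$ are then independent, with mean zero, standard deviations $s_i$, and $E|u_i|^q\le t^qs_i^q$.

We first record two facts about such a variable $u$, normalized to unit variance. Hölder's inequality gives $E|u|\ge\mu:=t^{-q/(q-2)}$. Hence $\mu/2\le Eu_+\le\mu/4+P(u\ge\mu/4)^{1/2}$, and likewise for $-u$. With $\zeta=\mu^2/16$,
$$P(u\ge\zeta)\ge\zeta,\qquad P(u\le-\zeta)\ge\zeta.\tag{7}$$
Second, for $T=T(t,\beta)$ large enough,
$$E\min\{(u+z)^2,T^2\}\ge1/(1+\beta)\qquad\text{for all }z\in\mathbb R.\tag{8}$$
Indeed, for $|z|\le T/2$ the left side is at least $1-4Eu^2\mathbb I\{|u|>T/2\}\ge1-4t^q(T/2)^{2-q}$. For $|z|>T/2$ it is at least $(T/4)^2P(|u|\le T/4)\ge T^2/16-1$.

Choose an integer $h$, and then $J_0$, so that $(1-\zeta)^h+h(1-\zeta)^{J_0}\le\beta/2$. Let $H$ consist of the $h$ units of $\mathcal S$ with the largest values of $|k_i|s_i$, or all of $\mathcal S$ if it has fewer. Put
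$$V=\sum_{i\in\mathcal S\setminus H}k_i^2s_i^2,\qquad \tau=\max_{i\in\mathcal S\setminus H}|k_i|s_i,$$
with $\tau=0$ if $H=\mathcal S$.

*The largest terms.* By (7), except with probability $h(1-\zeta)^J$, every $i\in H$ has a neighbor $l$ with $u_iu_l\le0$. Then $|u_i|\le|u_i-u_l|\le|Y_i-Y_l|+\rho_{il}$, so $|k_iu_i|\le W_{\mathcal S}$. If $H\ne\mathcal S$, then except with probability $(1-\zeta)^h$ some $i\in H$ has $|u_i|\ge\zeta s_i$. Thus, with probability at least $1-\beta/2$,
$$\Big|\sum_{i\in H}k_iu_i\Big|\le hW_{\mathcal S},\qquad \tau\le W_{\mathcal S}/\zeta.\tag{9}$$

It remains to bound $X=\sum_{i\in\mathcal S\setminus H}k_iu_i$. Let $\eta>0$ be a constant chosen below, and set $A=h+1/(\zeta\eta\sqrt a)$.

*Case $\tau\ge\eta\sqrt V$.* By Chebyshev's inequality, $|X|\le\sqrt{V/a}\le\tau/(\eta\sqrt a)$ except with probability $a$. Since $\chi_a(B,\cdot)\ge B$, the claim follows from (9).

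*Case $\tau<\eta\sqrt V$.* The Berry–Esseen inequality gives
$$P\big(|b+X|>\chi_a(B,\sqrt V)\big)\le a+2c_0t^q\eta^{q-2}.$$
For $i\in\mathcal S\setminus H$, put $\xi_i=k_i^2\min\{\hat u_i^2,T^2s_i^2\}$ and $D_i=\xi_i-E[\xi_i\mid u_l,\,l\ne i]$. Since $\hat u_i-u_i$ does not depend on $u_i$, (8) gives
$$\mathrm{se}_{\mathcal S}^2\ge V/(1+\beta)+\sum_iD_i.$$
If $l\notin\mathcal N_i\cup\{i\}$, then $D_i$ does not depend on $u_l$, so $ED_iD_l=0$. Also $|D_i|\le T^2k_i^2s_i^2$. Hence $E(\sum_iD_i)^2\le(J+1)T^4\tau^2V$, and Chebyshev's inequality yields
$$P\big((1+\beta)\,\mathrm{se}_{\mathcal S}<\sqrt V\big)\le16(J+1)T^4\eta^2/\beta^2 .$$
Choose $\eta$ so that this bound and $2c_0t^q\eta^{q-2}$ sum to at most $\beta/2$. The claim follows from (9) and the monotonicity of $\chi_a$. ∎

### A.5 Proof of Theorem 2.3

Use Lemma 2.1 with $a=\beta=\alpha/2$ and $J=J_0$. Put $J'=J+4$ and $r_i=r_i(J')$. Among pairs of units in the same arm, take the two closest pairs, which may share a unit. Let $\bar\rho$ be the larger of their two distances, $\hat\sigma^2$ the sum of their two squared outcome differences, and $\mathcal S$ the set of units in neither pair.

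Let $\tilde k\in\mathcal K$ attain $R(\hat\sigma)$. Obtain $k$ by moving the weight of each unit outside $\mathcal S$ to the closest unit of $\mathcal S$ in its arm. Let $\mathcal N_i$ be the $J$ nearest other units of $\mathcal S$ in the arm of $i$. Let $\hat u_i=Y_i-Y_{\ell(i)}$, where $\ell(i)$ is a nearest neighbor in the whole arm, chosen to lie in $\mathcal N_i$ or outside $\mathcal S$. By Lemma 2.1, the CI
$$\hat L_k\pm\big[\chi_{\alpha/2}(B(k),2\,\mathrm{se}_{\mathcal S})+AW_{\mathcal S}\big]$$
is valid over $\mathcal U_t$.

Now let the errors be $N(0,\sigma^2)$, and let $\lesssim$ hide factors depending only on $t$ and $\alpha$. At most four weights are moved, so $B(k)\le B(\tilde k)+4\max_i|\tilde k_i|r_i$ and $\|k\|\le\sqrt5\|\tilde k\|$. Put $U=\sigma+\max_{i\notin\mathcal S}|u_i|$. Given the outcomes outside $\mathcal S$, the expected length is
$$\lesssim B(k)+U\|k\|+\|k\rho\|+\max_i|k_i|r_i\ \lesssim\ R(\hat\sigma)(1+U/\hat\sigma)+\Pi_{J'},$$
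by Lemma A.2(b) and (d).

The function $R$ is nonnegative, nondecreasing and concave. It follows that $R(\hat\sigma)U/\hat\sigma\le R(\sigma)(U/\sigma+U/\hat\sigma)$. The two outcome differences are jointly normal with covariance matrix at least $\sigma^2I$, so $P(\hat\sigma\le z\sigma)\le z^2/2$. Hölder's inequality with exponents $3$ and $3/2$ then gives $E[U/\hat\sigma]\lesssim1$. By Jensen's inequality and subadditivity of $R$,
$$ER(\hat\sigma)\le R(2\sigma+\sqrt2\bar\rho)\lesssim R(\sigma)+B(m)+\bar\rho\|m\|.$$
Units outside the closest pair have $\rho_i\ge\bar\rho$, and the two units in it have $r_i\ge\bar\rho$. Hence $\bar\rho\|m\|\lesssim\Pi_{J'}$. Since $B(m)\le R(\sigma)$, the result follows. ∎

### A.6 Proof of Theorem 3.1

Condition on the split. The estimation error is
$$\sum_{i\in\mathcal S_1}k_i^\circ u_i+\Big(\hat k'\mathbf f-Lf+\sum_{i\in\mathcal S_2}\hat k_iu_i\Big).$$
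Apply Lemma 2.1 to the first term with $a=\beta$ and $b=B=0$. Apply it to the second with $a=\alpha-3\beta$ and $B=B(\hat k)$, noting that $\hat k$ depends only on outcomes outside $\mathcal S_2$. The two failure probabilities sum to at most $2\beta+(\alpha-2\beta)=\alpha$. ∎

## Appendix B Proofs of asymptotic results

**Lemma B.1.** *For each $t$ there is an integer $G_t\ge(J+1)^2$, depending only on $t$ and $\alpha$, with the following property. Suppose that each arm has more than $G_t$ units, that $\max_ir_i(G_t)\le1/G_t$, and that the errors have mean zero, $1/t\le\sigma_i^2\le t$ and $E|u_i|^q\le t$. Then, for $G=G_t$ and any $f\in\mathcal F$, the half-length (1) is at most $(1+c/t)\gamma^2\chi^*(\boldsymbol\sigma)$ with probability at least $1-2/t$. Here $c$ depends only on $\alpha$, and $\gamma$ is the largest ratio $\sigma_i/\sigma_j$ within a block.*

*Proof.* Fix $t$, and hence $\beta$, $J$ and $A$. Consider any sequence of designs, functions and error laws satisfying the hypotheses with $G\to\infty$ in place of $G_t$, so that $\Delta\to0$. It suffices to prove the bound along this sequence with probability at least $1-1/t-o(1)$.

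Let $\bar\sigma_i^2$ be the average variance in the block of $i$, and put $\bar\chi=\chi^*(\bar\sigma)\le\gamma\chi^*(\boldsymbol\sigma)$. By Lemma A.2(a), some $k^*\in\mathcal K$ attains $\bar\chi$. The variance bounds imply that $B(k^*)$, $\|k^*\|$, $B(k^\circ)$ and $\|k^\circ\|$ are all $O(\bar\chi)$.

*Step 1: the variance estimates.* Within a block, the empirical standard deviations of the drawn outcomes and the drawn errors differ by at most $\Delta$. The mean of the drawn errors has variance $O(G^{-1/2})$. By the von Bahr–Esseen inequality, the mean of the drawn $u_l^2-\sigma_l^2$ tends to zero in $L^{q/2}$. The mean of the drawn $\sigma_l^2$ is unbiased for $\bar\sigma_i^2$, with variance $O(G^{-1/2})$. These bounds are uniform over blocks and $\hat\sigma_i$ is bounded, so
$$\max_iE(\hat\sigma_i-\bar\sigma_i)^2\to0.\tag{10}$$

*Step 2: the cost of freezing the weights.* Let $e_i$ denote the coordinate vectors. By Kantorovich–Rubinstein duality and (2),
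$$k^*-k^\circ=\sum_{i,j}\nu_{ij}(e_j-e_i),\qquad \sum_{i,j}\nu_{ij}\rho_{ij}\le B(k^*)+B(k^\circ),$$
where $\nu_{ij}\ge0$ vanishes unless $d_i=d_j$, $k^*_i<k^\circ_i$ and $k^*_j>k^\circ_j$. Put
$$\tilde k=k^\circ+\sum_{i,j\in\mathcal S_2}\nu_{ij}(e_j-e_i).$$
Each $\tilde k_i$ lies between $k_i^\circ$ and $k_i^*$, and the arm totals are unchanged. So $\tilde k$ is feasible in step 3 of the procedure.

Each pair $(i,j)$ is dropped with probability at most $2G^{-1/2}$. Hence $E(B(\tilde k)-B(k^*))_+=O(G^{-1/2}\bar\chi)$. Also, $|\tilde k_i-k_i^*|$ is at most $|k_i^\circ-k_i^*|$, and its mean is at most $2G^{-1/2}|k_i^\circ-k_i^*|$. Hence $E\|\tilde k-k^*\|^2=O(G^{-1/2}\bar\chi^2)$. With (10) and Lemma A.1, this gives
$$\chi_\alpha\big(B(\hat k),\|\hat k\hat\sigma\|\big)\le\chi_\alpha\big(B(\tilde k),\|\tilde k\hat\sigma\|\big)\le(1+o_P(1))\bar\chi.\tag{11}$$

*Step 3: stability of the optimal weights.* Put $S^*=\|k^*\bar\sigma\|$, and let $(p_1,p_2)$ be the gradient of $\chi_\alpha$ at $(B(k^*),S^*)$. By Lemma A.1, $\chi_\alpha(B,S)\ge p_1B+p_2S$, with equality at that point. Since $B(\cdot)$ is convex, optimality of $k^*$ along the segment toward any $k\in\mathcal K$ gives
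$$p_1\big(B(k)-B(k^*)\big)+p_2\,(k-k^*)'(k^*\bar\sigma^2)/S^*\ge0.\tag{12}$$

In (12), move the whole weight of a unit $i$ to the unit $j$ in its block with the smallest $|k_j^*|$. This raises the bias by at most $|k_i^*|\Delta$, so
$$|k_i^*|\le|k_j^*|+t\Delta S^*/p_2\le\|k^*\|/\sqrt G+t\Delta S^*/z_{1-\alpha}.$$
The unit vector $z_0=k^*\bar\sigma/S^*$ therefore has $\|z_0\|_\infty\to0$.

Put $y=\hat k\hat\sigma$ and $z=z_0\bar\sigma/\hat\sigma$. By (10), $\|z-z_0\|=o_P(1)$. Using (12) at $k=\hat k$, and then (11),
$$p_1B(\hat k)+p_2\,y'z\ge\bar\chi,\qquad p_1B(\hat k)+p_2\|y\|\le(1+o_P(1))\bar\chi .$$
Thus $\|y\|=O_P(\bar\chi)$ and $\|y\|-y'z_0=o_P(\bar\chi)$. Consequently,
$$\big\|y-\|y\|z_0\big\|^2=2\|y\|\big(\|y\|-y'z_0\big)=o_P(\bar\chi^2).$$
The vector $\bar\sigma/\hat\sigma$ has bounded entries, so in Euclidean norm $\hat k\bar\sigma=\|y\|z+o_P(\bar\chi)=\|y\|z_0+o_P(\bar\chi)$. We conclude that
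$$\chi_\alpha\big(B(\hat k),\|\hat k\bar\sigma\|\big)\le(1+o_P(1))\bar\chi,\qquad \sum_i|\hat k_i|^q\le\|\hat k\|_\infty^{q-2}\|\hat k\|^2=o_P(\bar\chi^q).\tag{13}$$

*Step 4: the terms of (1).* Each unit is drawn with probability at most $G^{-1/2}$, and $\hat k=k^\circ$ on $\mathcal S_1$. So
$$E\big[\mathrm{se}_{\mathcal S_1}^2+W_{\mathcal S_1}^2\big]=O(G^{-1/2}\|k^\circ\|^2)=o(\bar\chi^2).$$

Now condition on the split and on the outcomes in $\mathcal S_1$. Bounding the maximum by a sum, the conditional mean of $W_{\mathcal S_2}^q$ is $O(\sum_i|\hat k_i|^q)$. By (13), $W_{\mathcal S_2}=o_P(\bar\chi)$. With $\bar u_i=J^{-1}\sum_{l\in\mathcal N_i}u_l$,
$$\mathrm{se}_{\mathcal S_2}\le\Big(\sum_{i\in\mathcal S_2}\hat k_i^2u_i^2\Big)^{1/2}+\Big(\sum_{i\in\mathcal S_2}\hat k_i^2\bar u_i^2\Big)^{1/2}+\Delta\|\hat k\|.$$
By the von Bahr–Esseen inequality with exponent $q/2$ and (13), the first term is at most $\|\hat k\boldsymbol\sigma\|+o_P(\bar\chi)$. By Markov's inequality, the second exceeds $\beta\|\hat k\boldsymbol\sigma\|$ with probability at most $t^2/(J\beta^2)\le1/t$. The third is $o_P(\bar\chi)$.

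Finally, $\|\hat k\boldsymbol\sigma\|\le\gamma\|\hat k\bar\sigma\|$. By Lemma A.1 and (13), outside an event of probability at most $1/t$, the half-length is at most
$$(1+3c_\alpha\beta)(1+\beta)^2\gamma\,\bar\chi\,(1+o_P(1)).$$
Since $\beta=\alpha/(6t)$ and $\bar\chi\le\gamma\chi^*(\boldsymbol\sigma)$, the lemma follows. ∎

**Proof of Theorem 4.1.** Let $t_n$ be the largest $t\ge t_0$ for which each arm has more than $G_t$ units and $\max_ir_i(G_t)\le1/G_t$. If there is none, let $t_n=t_0$. Only finitely many $t$ can qualify, because $G_t\ge t$. Use the procedure with $t=t_n$ and $G=G_{t_n}$.

Part (i) follows from Theorem 3.1. By Assumption 4.1(b), $\max_ir_i(G)\to0$ for every fixed $G$, so $t_n\to\infty$. For $t\ge K$, Assumption 4.1(a) gives $E|u_i|^q\le K$ and
$$(E|u_i|^q)^{1/q}\le\sqrt K\le t\sigma_i.$$
The error laws then lie in $\mathcal U_t$, which proves (ii). They also satisfy the hypotheses of Lemma B.1. The block diameters tend to zero and $C_n$ is bounded away from zero, so uniform continuity of the variance function gives $\gamma\to1$. Part (iii) now follows from Lemma B.1. ∎

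## References

Abadie, A. and G. W. Imbens (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74, 235–267.

Armstrong, T. B. and M. Kolesár (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89, 1141–1177. arXiv:1712.04594.

Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* 27, 1115–1122.

Bickel, P. J. (1982). On adaptive estimation. *Annals of Statistics* 10, 647–671.

Burt, D. R., R. Berlinghieri, S. Bates and T. Broderick (2025). Smooth sailing: Lipschitz-driven uncertainty quantification for spatial association. arXiv:2502.06067.

Derumigny, A., L. Girard and Y. Guyonvarch (2025). Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions. arXiv:2507.16776.

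Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

Efron, B. (1969). Student's t-test under symmetry conditions. *Journal of the American Statistical Association* 64, 1278–1302.

Hartigan, J. A. (1970). Exact confidence intervals in regression problems with independent symmetric errors. *Annals of Mathematical Statistics* 41.

Hirshberg, D. A. and S. Wager (2021). Augmented minimax linear estimation. *Annals of Statistics* 49, 3206–3227.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. *Journal of Machine Learning Research* 21.

Kong, J. (2025). On the asymptotics of the minimax linear estimator. arXiv:2510.16661.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35, 454–466.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25, 2547–2554.

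Ma, Y., Y. Huang and H. Namkoong (2025). A sensitivity approach to causal inference under limited overlap. arXiv:2511.22003.

Petrov, V. V. (1975). *Sums of Independent Random Variables.* Springer.

Pratt, J. W. (1961). Length of confidence intervals. *Journal of the American Statistical Association* 56, 549–567.

Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica* 55, 875–891.

Rothe, C. (2017). Robust confidence intervals for average treatment effects under limited overlap. *Econometrica* 85, 645–660.

von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* 36, 299–303.

Wang, L., L. D. Brown, T. T. Cai and M. Levine (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics* 36, 646–664.
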